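# Path Consistency with the Best Order of Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

The PC (Path Consistency) algorithm, in the version used for gene networks, deletes an edge when its endpoints are independent given some of their common neighbors. Its output depends on the order of the tests, even when no test errs. We determine what the best order achieves when the tests are exact, may have any size and may come in any order, and the data are faithful to a maximal ancestral graph on $n$ nodes. This class includes all directed acyclic graphs and all undirected graphs. Some order returns exactly the true edges if and only if the undirected part of the graph is weakly chordal. In general, the least number of edges left on that part equals the size of its smallest chordal supergraph, up to a factor $O(\log^4 n)$. Given the graph, finding the best order is NP-hard, and we give a polynomial-time $O(\log^4 n)$-approximation. In contrast, suppose that the tests are made in increasing size up to two, and that the data are Gaussian but not necessarily faithful. Then the least number of edges is NP-hard to approximate within $n^{1-\varepsilon}$. This last result also holds for the original PC algorithm.

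## 1 Introduction

A causal graph records which measured variables affect each other directly. The PC algorithm [17] estimates it by deleting edges from a complete graph, and it justifies each deletion by a conditional independence test. In the version used for gene regulatory networks [20], the conditioning variables must be common neighbors of the two endpoints. One deletion can therefore destroy the justification for another, and the output depends on the order of the tests.

Dash and Druzdzel [8] searched over orders heuristically, and Abellán et al. [1] chose an order by a score. Colombo and Maathuis [7] changed the original algorithm so that the order does not matter. Chang [5] asked for the output with the fewest edges and modelled this as the PCME (Path Consistency with Minimum Edges) problem. That paper proves NP-hardness for arbitrary lists of removal rules and proposes a greedy algorithm. It leaves two gaps. An arbitrary list of rules need not come from a distribution. Also, PCME requires the edges that justify a deletion to survive to the end, whereas the algorithm needs them only at the moment of deletion.

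In this article, we study the orders themselves, for tests that come from distributions. On faithful data, we show that the best order is governed by the fill of sparse Gaussian elimination. The main difficulty is the lower bound. The output need not be chordal, and the edges that justified a deletion may have disappeared from it. Our algorithm is a form of nested dissection. Agrawal, Klein and Ravi [2] used that method to approximate the smallest chordal supergraph within $O(\sqrt{\Delta}\log^4 n)$ for maximum degree $\Delta$. Our bound holds against every possible output of the PC algorithm and does not depend on the degree.

Below, we define the algorithm and the problem. In Section 2, we characterize exact recovery and prove NP-hardness. In Section 3, we give the approximation algorithm. In Section 4, we prove its ratio and the hardness result for general Gaussian data. Sections 5 and 6 contain the discussion and the conclusion.

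### The PC Algorithm

Let $V$ be a set of $n\ge2$ variables. We write $\mathrm{CI}(i,j|S)$ if $i$ and $j$ are independent given $S\subseteq V\setminus\{i,j\}$. The *size* of this test is $|S|$. All tests in this article are exact. Let $Adj(i,j)$ be the set of common neighbors of $i$ and $j$ in the current graph.

**Definition 1.** *Runs*
A *run* starts from the complete graph on $V$ and deletes edges one at a time. It may delete $ij$ if $\mathrm{CI}(i,j|S)$ holds for some, possibly empty, set $S\subseteq Adj(i,j)$. A graph is *reachable* if some run produces it.

The usual implementation is *level-wise*. At level $\ell=0,1,2,\dots$, it examines every remaining edge once, and deletes the edge if a test of size $\ell$ allows this. Other schedules have also been proposed [19]. Definition 1 allows any schedule, so our lower bounds on reachable graphs apply to level-wise runs as well.

We call the condition $S\subseteq Adj(i,j)$ the *common rule*. The *original rule* [17] requires only that $S$ consist of neighbors of $i$, or that it consist of neighbors of $j$. We use the common rule unless stated otherwise.

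For example, let the data form a Markov chain $1-2-3-4$. Deleting $14$, $13$ and $24$ in this order gives the true path. If $13$ and $24$ are deleted first, $14$ stays forever. The true path is not a PCME solution, since $1$ and $4$ have no common neighbor in it.

### The Path Consistency with Best Order Problem

**Problem 1.** The *PCBO* Problem
Find a run whose final graph has the minimum number of edges.

Data are *faithful* to an undirected graph $G$ if $\mathrm{CI}(i,j|S)$ holds exactly when $S$ separates $i$ from $j$ in $G$. More generally, we allow *maximal ancestral graphs* (MAGs), with m-separation in place of separation. These describe acyclic causal systems with hidden and selection variables, and every MAG has a faithful Gaussian distribution [15]. The *undirected part* of a MAG is the subgraph induced by the nodes that receive no arrowhead.

We write $\mathrm{opt}(M)$ for the optimum of Problem 1 on data faithful to $M$. In complexity statements about such data, $M$ is the input. Let $G$ be the undirected part of $M$, and let $\mathrm{ch}(G)$ be the least number of edges in a chordal supergraph of $G$. We prove the following.

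1. The skeleton of $M$ is reachable if and only if $G$ is weakly chordal (Theorem 3).
2. Computing $\mathrm{opt}(G)$ is NP-hard (Theorem 4).
3. We have $\mathrm{opt}(G)\le \mathrm{ch}(G)\le O(\log^4 n)\,\mathrm{opt}(G)$. A run within a factor $O(\log^4 n)$ of $\mathrm{opt}(M)$ can be found in polynomial time (Theorem 9).

Theorem 10 treats level-wise runs stopped after level two, on Gaussian data without a faithfulness assumption.

## 2 Exact Recovery and NP-hardness of the PCBO Problem

We first show that only the undirected part matters. We then describe an obstruction to reachability, which gives all our lower bounds for undirected graphs.

### Shrinking the Problem to the Undirected Part

We use the following definitions and facts from [15]. A MAG has directed, bidirected and undirected edges. It has no directed cycle, no bidirected edge between a node and its ancestor, and no arrowhead at an end of an undirected edge. Two nodes are nonadjacent exactly when some set m-separates them.

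Let $\mathrm{ant}(A)$ consist of $A$ and the nodes that reach $A$ along undirected or forward directed edges. The *augmented graph* on a node set joins two nodes if that set contains a path between them whose inner nodes are all colliders. A set $S$ m-separates $i$ and $j$ exactly when it separates them in the augmented graph on $\mathrm{ant}(\{i,j\}\cup S)$.

**Lemma 1.** Let $M$ be a MAG with undirected part $G$ and with $e$ directed or bidirected edges. Then $\mathrm{opt}(M)=e+\mathrm{opt}(G)$. Any run for $G$ extends in polynomial time to a run for $M$ that leaves $e$ more edges.

*Proof.* Edges of $M$ are never deleted. A path in $G$ has no colliders, so if $S$ m-separates two nodes of $G$, then $S\cap V(G)$ separates them in $G$. Every run for $M$ thus induces a run for $G$. This proves the lower bound.

For the upper bound, list the nodes of $G$ first, and then the others with parents before children. Process the nodes $v\notin V(G)$ from last to first. When we reach $v$, it forms a clique with the earlier nodes.

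For each earlier $u$ not adjacent to $v$ in $M$, let $A_u=\mathrm{ant}(\{u,v\})$. Let $S_u$ be the set of neighbors of $v$ in the augmented graph on $A_u$. All its nodes precede $v$. We have $u\notin S_u$, since otherwise no set could m-separate $u$ and $v$. Hence $S_u$ m-separates them.

Delete these edges $uv$ in order of decreasing $|A_u|$. If $s\in S_u$ is not adjacent to $v$ in $M$, then $A_s\subseteq A_u$. The inclusion is strict because $s\notin S_s$. So $sv$ is still present when $uv$ is deleted, and $S_u\subseteq Adj(u,v)$.

Finally, perform the run for $G$. It is valid because m-separation within $V(G)$ is separation in $G$. □

A related hierarchy of separating sets is used by Claassen, Mooij and Heskes [6]. In the rest of this section and in Section 3, we work with data faithful to an undirected graph $G$, except where a MAG is named. Every reachable graph then contains $G$.

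### Locks

**Definition 2.** *Locks*
A *lock* is a nonempty set $F$ of unordered pairs of distinct nodes with the following property. For each $ij\in F$, there is a path from $i$ to $j$ in $G$ on which every inner node $w$ has $iw\in F$ or $jw\in F$.

**Lemma 2.** A reachable graph contains a pair from every lock.

*Proof.* Suppose a run deletes all pairs of a lock, and let $ij$ be the last one deleted. At that moment, no inner node of its path is in $Adj(i,j)$. So no subset of $Adj(i,j)$ separates $i$ from $j$, a contradiction. □

A graph is *weakly chordal* if neither it nor its complement has an induced cycle of length at least five. Chordal graphs are weakly chordal. A *two-pair* is a pair of nonadjacent nodes separated by their common neighbors. Every weakly chordal graph that is not complete has a two-pair [11], and joining a two-pair by an edge preserves weak chordality [16].

**Theorem 3.** For data faithful to an undirected graph $G$, every weakly chordal supergraph of $G$ is reachable. For data faithful to a MAG, its skeleton is reachable if and only if its undirected part is weakly chordal.

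*Proof.* Start from a weakly chordal supergraph of $G$, and join two-pairs until the graph is complete. A separator in any of these graphs is also a separator in $G$. The reversed sequence is therefore a run.

By Lemma 1, it remains to show that $G$ is not reachable if it is not weakly chordal. The non-edges of an induced cycle of length at least five form a lock: for each pair, use an arc with at least three edges. Now suppose the complement has an induced cycle $1,\dots,m$ with $m\ge5$. The pairs $\{i,i+1\}$, taken modulo $m$, form a lock, with paths $i,\ i+2,\ i-1,\ i+1$. Lemma 2 applies in both cases. □

### Proof of NP-hardness

**Definition 3.** *The Chain Completion Problem*
A bipartite graph is a *chain graph* if no four nodes induce two disjoint edges. Given a bipartite graph with sides $X$ and $Y$, find the least number $c$ of edges between $X$ and $Y$ whose addition gives a chain graph.

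Yannakakis [18] proved this problem NP-hard and reduced it to chordal completion. Weakly chordal completion is also NP-hard [4]. We need a separate argument because reachable graphs need not be weakly chordal.

**Theorem 4.** The PCBO problem is NP-hard for data faithful to a given undirected graph.

*Proof.* Add sets $R$ and $R'$ of $|X||Y|+1$ new nodes each to the bipartite graph. Make $X\cup R$ and $Y\cup R'$ cliques, and join all of $R$ to all of $R'$. Call the result $G$. We show that $\mathrm{opt}(G)=|E(G)|+c$.

Add an optimal chain completion to $G$. The result is covered by two cliques, so it has no induced cycle of length at least five. Its complement is bipartite, and becomes a chain graph when either $R$ or $R'$ is removed. An induced cycle of length at least six in the complement must therefore meet both sets. It meets each once, because the nodes within each set have equal neighborhoods. Its node in $R$ is adjacent to all of $Y$, so it has exactly two nodes in $Y$. Likewise it has two in $X$. These four nodes induce two disjoint edges, which is impossible. Theorem 3 now gives $\mathrm{opt}(G)\le|E(G)|+c$.

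Conversely, let $H$ be an optimal reachable graph. It adds at most $|X||Y|$ edges to $G$, so some $r\in R$ and $r'\in R'$ meet no added edge. Repeatedly discard a node of $X\cup Y$ that, among the remaining nodes of the other side, has no neighbor in $G$ or has no non-neighbor in $H$.

Suppose the process stops before all nodes are discarded. Then the remaining sets $X'$ and $Y'$ are both nonempty. Let $F$ consist of the pairs $ry$, the pairs $xr'$, and the non-edges $xy$ of $H$, for $x\in X'$ and $y\in Y'$. This is a lock:

- For $xy$, use the path $x,r,r',y$.
- For $ry$, choose $x\in X'$ with $xy\notin E(H)$ and $y'\in Y'$ with $xy'\in E(G)$. Use the path $r,x,y',y$.
- The pairs $xr'$ are symmetric.

No pair of $F$ is in $H$, contradicting Lemma 2.

So all nodes are discarded. Join each node discarded for the second reason to all nodes then remaining on the other side. The resulting bipartite graph contains the input and is contained in $H$. It is a chain graph, because the first discarded of any four nodes, two on each side, is joined to both opposite nodes or to neither. Hence $H$ adds at least $c$ edges. □

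## 3 A Dissection Algorithm

For a node set $U$, let $N(U)$ be the set of its neighbors in $G$ outside $U$. Our algorithm produces a list of the nodes, which defines a run as follows.

Let $C(v)$ be the component containing $v$ after the nodes listed before $v$ are removed from $G$. Let $K(v)=N(C(v))$. Process the nodes from last to first. At $v$, delete its edges to all earlier nodes outside $K(v)$, using the separator $K(v)$. This is allowed because the earlier nodes still form a clique.

The run leaves $\sum_v|K(v)|$ edges. If $u,u'\in K(v)$ and $u$ precedes $u'$, then $C(v)\subseteq C(u')$, and so $u\in K(u')$. Thus each $K(v)$ is a clique of the output, and the output is chordal.

### Linked Separators

**Definition 4.** *Routings*
A *routing* of a node set $R$ consists of a random node, called the *hub*, and random node sets $P_w$ for $w\in R$. Each $P_w$ is connected in $G$, contains the hub, and contains $w$ or a neighbor of $w$. The routing is *strict* if $w\in P_w$ always holds. Its *load* at $v$ is $\sum_{w\in R}\Pr[v\in P_w]$. The set $R$ is *$\lambda$-linked in $U$* if it has a strict routing with all sets inside $U$ and all loads at most $\lambda$.

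Subsets of a $\lambda$-linked set are $\lambda$-linked. We use the approximate max-flow min-cut theorem for node capacities [12, 9] in the following form. There is $\lambda=O(\log n)$ such that, given a connected graph on at most $n$ nodes and a nonempty node set $S$, one can find in polynomial time one of two objects:

- a unit flow for every ordered pair in $S\times S$, with total flow at most $\lambda|S|$ through each node;
- a partition $(A,T,B)$ of the nodes with no edge between $A$ and $B$, and with $|T|<\min\{|S\cap(A\cup T)|,\ |S\cap(B\cup T)|\}$.

We fix this $\lambda\ge1$. The next lemma uses an improvement step familiar from tree decompositions; see [3].

**Lemma 5.** Given a connected node set $U$, one can find in polynomial time a nonempty set $S\subseteq U$ that is $\lambda$-linked in $U$, such that every component of $G[U]-S$ has at most $|U|/2$ nodes.

*Proof.* Start with $S=U$, and apply the flow theorem in $G[U]$. If it returns flows, choose the hub uniformly from $S$ and sample flow paths to it. This shows that $S$ is $\lambda$-linked.

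Otherwise, assume $|A|\le|B|$, and replace $S$ by $(S\cap B)\cup T$. The new set is smaller. Each new component lies in $A$ or in an old component, so it has at most $|U|/2$ nodes. In particular, $S$ stays nonempty. Repeat until flows are returned. □

### Shields

Let $W=N(U)$, and suppose $W$ has already been listed. Listing $S$ immediately could cost $|S||W|$ edges, which can be far too many. We first list a sequence of cuts between $W$ and $S$, called *shields*. They come from a parametric flow computation, as in [10].

Build a network with a source, a sink, the nodes of $W$, and two nodes $u^-,u^+$ for each $u\in U$. It has the following arcs.

1. An arc of capacity $\theta$ from the source to each $w\in W$.
2. An arc $u^-\to u^+$ of capacity one for each $u\in U$.
3. Arcs of infinite capacity: $w\to u^-$ for adjacent $w\in W$ and $u\in U$; $u^+\to v^-$ for adjacent $u,v\in U$; and from $s^+$ to the sink for $s\in S$.

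Let $J=\lfloor2\log_2n\rfloor+1$ and $\theta_j=2^j/n$. In stage $j=0,\dots,J$, raise $\theta$ to $\theta_j$, and augment the current flow along simple paths until it is maximum. Let $A_j$ be the set then reachable from the source in the residual network.

If $u^+\in A_j$, then $u^-\in A_j$. Indeed, $u^+$ is reached either from $u^-$ or along a reversed arc, and in the second case $u^-\to u^+$ carries flow. So $U$ is partitioned into

$$O_j=\{u:u^+\in A_j\},\qquad T_j=\{u:u^-\in A_j,\ u^+\notin A_j\},\qquad I_j=\{u:u^-\notin A_j\}.$$

The shield of stage $j$ is $T_j$. Let $W_j=W\setminus A_j$. No infinite arc leaves $A_j$, so

$$S\cap O_j=\emptyset,\qquad N(I_j)\subseteq T_j\cup W_j. \tag{1}$$

Raising $\theta$ creates residual arcs only out of the source. An augmenting path in stage $j$ therefore cannot visit any other node of $A_{j-1}$, since it could not leave that set. Hence $A_{j-1}\subseteq A_j$. So the sets $O_j$ increase, while the sets $I_j$ and $W_j$ decrease.

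In stage $0$, the total supply is less than one and $U$ is connected, so all source arcs are saturated. Thus $W_0=W$, $T_0=\emptyset$ and $I_0=U$. Since $\theta_J>n$, we have $W_J=\emptyset$. The sets $R_j=W_{j-1}\setminus W_j$, for $1\le j\le J$, therefore partition $W$. Finally, put $T_{J+1}=S$.

**Lemma 6.** The shields have the following properties.

(a) Each $T_j$ has at most $|S|$ nodes and is $(\lambda+1)$-linked in $U$.

(b) For $1\le j\le J$, we have $|T_j|\le\sum_{i=1}^j\theta_i|R_i|$.

(c) There is a routing of $W$ with all sets inside $U$ such that, for each $u\in U$,
$$\sum_{j=1}^J\theta_j\sum_{w\in R_j}\Pr[u\in P_w]\le2(\lambda+1).$$

(d) Each component $C$ of $G[U]-\bigcup_jT_j$ satisfies $N(C)\subseteq W\cup T_j\cup T_{j+1}$ for some $j$.

*Proof.* (a) This is clear for $T_{J+1}$. For $j\le J$, decompose the flow of stage $j$ into paths, discarding cycles. No flow enters $A_j$, so each path crosses the cut once, and the paths carry one unit through each node of $T_j$. Their final portions send one unit from each node of $T_j$ to $S$, with load at most one everywhere. Hence $|T_j|\le|S|$.

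For each node of $T_j$, sample one of these portions. If it ends at $s$, attach the set assigned to $s$ by an independent sample of the routing of $S$. Use the same sample for all nodes of $T_j$. Each $s$ receives at most one unit, so the load is at most $1+\lambda$.

(b) The cut $A_j$ is minimum in stage $j$. Comparing it with $A_{j-1}$ gives
$$|T_j|+\theta_j|W_j|\le|T_{j-1}|+\theta_j|W_{j-1}|.$$
The claim follows by induction.

(c) The source arc of $w\in R_j$ is saturated in stage $j-1$, and augmentation never lowers the flow on a source arc. Its final flow $x_w$ is thus at least $\theta_j/2$. Sample a final flow path from $w$, keep its part in $U$, and attach the routing of $S$ as in (a). Then $\sum_wx_w\Pr[u\in P_w]\le1+\lambda$.

(d) By (1), for each $j\le J$, the component $C$ lies entirely in $O_j$ or entirely in $I_j$. Take the largest $j\le J$ with $C\subseteq I_j$. Let $z\in N(C)\cap U$. Then $z\notin O_j$, and $z\in T_i$ for some $i$.

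If $i\le j$, then $z\notin I_i\supseteq I_j$, so $z\in T_j$. If $i>j=J$, then $z\in T_{J+1}$. If $i>j$ and $j<J$, then $z\notin O_{j+1}$, by monotonicity and (1). Also $z\notin I_{j+1}$, because $C\subseteq O_{j+1}$. So $z\in T_{j+1}$. □

Algorithm 1 is called on each component of $G$.

**Algorithm 1** Dissect$(U)$

```
1: Find the separator S of U given by Lemma 5.
2: Compute the shields T_1, ..., T_J, and set T_{J+1} = S.
3: for j = 1, ..., J+1 do
4:     Append the unlisted nodes of T_j to the list.
5: end for
6: Call Dissect on each component of the unlisted part of U.
```

### Complexity

Each call lists at least one node, so there are at most $n$ calls. A call applies the flow theorem at most $n$ times and computes $O(\log n)$ maximum flows. The running time is therefore polynomial. A call at depth $t$ has $|U|\le n/2^t$, so $t\le\log_2n$.

## 4 Approximation

Fix data faithful to an undirected graph $G$, and any reachable graph $H$. Let $N_H[u]$ consist of $u$ and its neighbors in $H$, and put
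$$D(U)=\sum_{u\in U}|N_H[u]|.$$
The next lemma turns routings in $G$ into edges of $H$. Counting forced contacts between random flow paths is an idea used for string graphs by Matoušek [14]. Here the contacts are forced by a lock.

**Lemma 7.** Let a nonempty set $R$ have two routings with loads $\alpha$ and $\beta$, the second of them strict. Then
$$|R|^2\le6\sum_u\sum_{v\in N_H[u]}\alpha(u)\beta(v).$$

*Proof.* Independently sample the two routings and three uniform nodes $w_1,w_2,w_3\in R$. Let $P_a$ and $Q_a$ be the sets that the two routings assign to $w_a$. The sets $P_1,P_2,P_3$ share a node, and so do $Q_1,Q_2,Q_3$. Each union $P_a\cup Q_a$ is connected in $G$.

We claim that, for some $a\ne b$, a node of $P_a$ is equal or adjacent in $H$ to a node of $Q_b$. Suppose not. Let $F$ consist of all pairs $ij$ with $i\in P_a$, $j\in Q_b$ and $a\ne b$. These are pairs of distinct nodes, and none is an edge of $H$.

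For such a pair, let $c$ be the third index. The set $P_a\cup P_c\cup Q_c\cup Q_b$ is connected, so it contains a path from $i$ to $j$. Each node of $P_a\cup P_c$ forms a pair of $F$ with $j$. Each node of $Q_c\cup Q_b$ forms a pair of $F$ with $i$. Thus $F$ is a lock, contradicting Lemma 2. This proves the claim.

For $a\ne b$, the sets $P_a$ and $Q_b$ are independent. Hence
$$\Pr[u\in P_a,\ v\in Q_b]=\alpha(u)\beta(v)/|R|^2.$$
A union bound over the six ordered pairs $(a,b)$ and over all $u$ and $v\in N_H[u]$ completes the proof. □

**Lemma 8.** The sum of $|K(v)|$ over the nodes listed in line 4 of a call on $U$ is $O(\log^3n)\,D(U)$.

*Proof.* Suppose $v$ is listed as a member of $T_j$. It is in neither $O_{j-1}$ nor $T_{j-1}$, so $v\in I_{j-1}$. By (1), all nodes of $N(I_{j-1})$ are already listed. The listed nodes inside $I_{j-1}$ belong to $T_j$. Therefore
$$K(v)\subseteq T_{j-1}\cup T_j\cup W_{j-1}.$$
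By Lemma 6(a), the sum to be bounded is at most
$$2(J+1)|S|^2+\sum_{j=1}^J|T_j||W_{j-1}|. \tag{2}$$

Apply Lemma 7 to two copies of the routing of $S$. This gives
$$|S|^2\le6\lambda^2D(U), \tag{3}$$
which bounds the first term of (2).

For the second term, put $z_j=\sqrt{\theta_j}\,|R_j|$. Lemma 6(b) gives
$$\begin{aligned}
\sum_{j=1}^J|T_j||W_{j-1}|
&\le\sum_{i\le j\le l}\theta_i|R_i||R_l|\\
&=\sum_{i\le l}(l-i+1)\,2^{-(l-i)/2}z_iz_l\ \le\ 12\sum_{j=1}^J\theta_j|R_j|^2 .
\end{aligned}\tag{4}$$
The last step uses $\sum_iz_iz_{i+m}\le\sum_iz_i^2$ and $\sum_{m\ge0}(m+1)2^{-m/2}<12$.

By Lemma 6(a), Lemma 6(d) and induction on the depth, $W$ can be partitioned into at most $2\log_2n$ sets that are $(\lambda+1)$-linked in $V$. Let $R_{jg}$ be the intersection of $R_j$ with the $g$-th of these sets.

Each nonempty $R_{jg}$ has two routings. The first is the restriction of the routing in Lemma 6(c); call its load $\alpha_{jg}$. The second is strict and has load at most $\lambda+1$. Lemma 7 gives
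$$|R_{jg}|^2\le6(\lambda+1)\sum_{u\in U}|N_H[u]|\,\alpha_{jg}(u).$$
Multiply by $\theta_j$ and sum over $j$ and $g$. By Lemma 6(c),
$$\sum_{j,g}\theta_j|R_{jg}|^2\le12(\lambda+1)^2D(U).$$
By the Cauchy–Schwarz inequality, $|R_j|^2\le2\log_2n\sum_g|R_{jg}|^2$. So (4) is $O(\log^3n)D(U)$. □

**Theorem 9.** For data faithful to an undirected graph $G$,
$$\mathrm{opt}(G)\le\mathrm{ch}(G)\le O(\log^4n)\,\mathrm{opt}(G).$$
For data faithful to a given MAG, the PCBO problem has a polynomial-time $O(\log^4n)$-approximation.

*Proof.* The first inequality follows from Theorem 3. For the second, let $H$ be optimal. Isolated nodes of $G$ contribute no edges to the output, so we omit the calls on them. The other calls at any one depth have disjoint node sets, and their values $D(U)$ sum to at most $4|E(H)|$.

There are at most $1+\log_2n$ depths. By Lemma 8, Algorithm 1 yields a reachable chordal supergraph of $G$ with $O(\log^4n)|E(H)|$ edges. Lemma 1 extends the run to a MAG without increasing the ratio. □

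### Level-wise Runs on General Gaussian Data

Applications often stop the level-wise algorithm after level two [5]. For this procedure on arbitrary Gaussian data, no comparable ratio is possible unless P = NP. Recall that for a positive definite covariance matrix $\Sigma$, the relation $\mathrm{CI}(i,j|S)$ means $\Sigma_{ij}=\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Sj}$.

**Theorem 10.** Fix $0<\varepsilon<1/2$. Consider the level-wise algorithm stopped after level two, under either the common rule or the original rule. Given a rational positive definite covariance matrix, it is NP-hard to distinguish the following cases.

1. Some order of the pairs, used at every level, leaves at most $n^{1+\varepsilon}$ edges.
2. Every choice of orders leaves at least $n^{2-\varepsilon}$ edges.

*Proof.* Take a 3-SAT formula with $m$ clauses, each on three distinct variables. We may assume that $m$ is large and that every variable occurs. Let $\delta=1/16$, $q=m^{\lceil3/\varepsilon\rceil}$ and $\eta=1/(c_0n)$, where $c_0$ is a large absolute integer constant. All variances are one, and all unspecified covariances are zero.

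*Construction.* The *core* has one node $z$, and four nodes $a,b,c,d$ for each Boolean variable, with $\Sigma_{ab}=\Sigma_{bc}=\Sigma_{cd}=\delta$. The nodes $c$ and $d$ stand for the positive and the negative literal.

The *outer* nodes form a set $X$ and one set $Y_C$ for each clause $C$, all of size $q$. For each $x\in X$ and each variable, set
$$(\Sigma_{xa},\Sigma_{xb},\Sigma_{xc},\Sigma_{xd})=\eta\,(1,\delta,\delta^2,\delta^3),\qquad\Sigma_{xz}=\eta.$$
For each $y\in Y_C$ and each literal $\ell$ of $C$, set
$$\Sigma_{y\ell}=\eta^2/\Sigma_{x\ell},\qquad\Sigma_{yz}=4\eta,\qquad\Sigma_{xy}=5\eta^2.$$

For the original rule only, we add further core nodes. Each variable gets nodes $h,h'$ with $\Sigma_{bh}=\Sigma_{ch}=\Sigma_{ch'}=\Sigma_{dh'}=1/4$. There is also one node $z'$, with $\Sigma_{zz'}=\delta$ and $\Sigma_{yz'}=4\eta/\delta$ for all $y$. In both constructions, $\Sigma$ is strictly diagonally dominant, and hence positive definite.

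*The tests.* Level zero deletes exactly the uncorrelated pairs. For a correlated pair, a test of size one succeeds when $\Sigma_{ij}=\Sigma_{is}\Sigma_{sj}$. Each nonzero entry is a constant from a fixed finite set times one factor $\eta$ per outer endpoint. So $s$ cannot be outer, as the right side would have two extra factors $\eta$. Checking the core nodes $s$ leaves exactly
$$\mathrm{CI}(x,b|a),\qquad\mathrm{CI}(x,c|b),\qquad\mathrm{CI}(x,d|c),$$
and, in the second construction, also
$$\mathrm{CI}(b,c|h),\qquad\mathrm{CI}(c,d|h'),\qquad\mathrm{CI}(y,z|z').$$

Now let $x\in X$, $y\in Y_C$ and $|S|=2$. The test succeeds exactly when $f(S)=\eta^{-2}\Sigma_{xS}\Sigma_{SS}^{-1}\Sigma_{Sy}$ equals $5$.

- If $S$ is an uncorrelated core pair, then $f$ is additive. The node $z$ contributes $4$, a literal of $C$ contributes $1$, and every other node contributes $0$.
- If $S=\{\ell,g\}$ is a correlated core pair and $\ell$ is a literal of $C$, then
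$$f(S)=\frac{1-\Sigma_{\ell g}\Sigma_{xg}/\Sigma_{x\ell}}{1-\Sigma_{\ell g}^2}\le\frac{16}{15}.$$
All other correlated core pairs give $0$.
- If $S$ contains an outer node, then $f(S)$ is within $O(\eta^2)$ of the value of its core part, which is at most $4$.

So the test succeeds exactly when $S=\{z,\ell\}$ for a literal $\ell$ of $C$.

*Unsatisfiable formulas.* Suppose $xc$ survives level one. It is then present when $xd$ is examined. Under the common rule, $cd$ is also present. So $xd$ is deleted under either rule. The literals still adjacent to $x$ are therefore consistent, and some clause $C$ contains none of them.

Under the original rule, $yz$ is deleted at level one, because $yz'$ survives that level. So under either rule, deleting $xy$ for $y\in Y_C$ would require an edge from $x$ to a literal of $C$. Each $x$ thus keeps at least $q$ edges to outer nodes, and at least $q^2$ edges remain.

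*Satisfiable formulas.* Fix a satisfying assignment. Put all pairs $xy$ first, followed by all pairs $bc$ and $cd$. Next, for each $x$ and each variable, put $xb$ and then $xc$ if the variable is true, and $xc$ and then $xd$ if it is false. All other pairs come last.

At level one, the first of these two pairs is deleted. The second survives, because its only separator is no longer adjacent to $x$. Under the original rule, this separator is not adjacent to the other endpoint either, since $bc$ and $cd$ have been deleted. So each $x$ stays adjacent to $z$ and to all true literals. Under the common rule, the edges $yz$ and $y\ell$ also survive.

Level two therefore begins by deleting all pairs $xy$. Each remaining edge has an endpoint in the core, so $O(mn)$ edges remain.

Finally, $n=\Theta(mq)$ and $m\le n^{\varepsilon/3}$. For large $m$, the bounds $O(mn)$ and $q^2$ give the two cases of the theorem. □

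## 5 Discussion

### Sparse Networks That No Order Recovers

Let $G$ be connected. Suppose that at least $b$ nodes must be removed from it to leave components of size at most $n/2$. Inequality (3) with $U=V$ gives
$$\mathrm{opt}(G)=\Omega(b^2/\log^2n).$$
On data faithful to a cubic expander, which has only $3n/2$ edges, every run under the common rule therefore leaves $\Omega(n^2/\log^2n)$ edges. This holds with exact tests of all sizes, and so it limits every ordering heuristic.

Our algorithm takes the true graph as input. Theorem 9 thus measures what ordering can achieve; it is not a new way of learning that graph.

### The Levels

Our upper bounds need the freedom to mix tests of different sizes. Consider a directed graph with edges $x\to k$ for $x\in X$, an edge $s\to k$, and edges $k\to y$ and $s\to y$ for $y\in Y$. Every separator of $x$ and $y$ contains both $k$ and $s$. But level zero deletes $xs$. On faithful data, every level-wise run under the common rule keeps all $|X||Y|$ false edges $xy$, although the true skeleton is reachable by Lemma 1.

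Level two is the first level at which Theorem 10 can hold, unless P = NP. If Gaussian correlations satisfy $\rho_{ij}=\rho_{is}\rho_{sj}\ne0$, then $ij$ is strictly weaker than both other pairs. This is the data processing inequality used in [13]. Examining weaker pairs first thus deletes every pair with a separator of size at most one.

Theorems 9 and 10 differ in both the data and the permitted runs. We have not determined the approximability of level-wise runs on faithful data. We also do not know whether $\mathrm{ch}(G)/\mathrm{opt}(G)$ is bounded by a constant.

## 6 Conclusion

We studied the fewest edges that the PC algorithm can leave with exact tests. Under the common rule, with tests in any order and data faithful to a MAG, weak chordality of the undirected part decides whether the true skeleton can be reached. The smallest chordal supergraph of that part determines the optimum within a factor $O(\log^4n)$. Given the graph, this factor is attainable in polynomial time, while exact optimization is NP-hard. For level-wise runs stopped after level two on general Gaussian data, even an $n^{1-\varepsilon}$-approximation is NP-hard, under both the common and the original rule.
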